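\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Studentized Berry--Esseen bounds for the generalized Midzuno method with arbitrary inclusion probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The generalized Midzuno method selects a sample with any prescribed inclusion probabilities. We prove a Berry--Esseen bound with an absolute constant for the studentized Horvitz--Thompson estimator under this method. Under the usual design conditions and a third moment, it gives the optimal rate $n^{-1/2}$ for totals and ratios. We also identify the asymptotic variance, which never exceeds that of rejective sampling.
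\end{abstract}

\section{Introduction}

\noindent In the scheme of \citet{mid} \citep[see also][]{sen}, one unit is drawn with unequal probabilities and the others by simple random sampling. \citet{cha} proved a central limit theorem and the consistency of variance estimators for this scheme. He assumed a fourth moment, a sampling rate with a limit in $(0,1)$, and first-draw probabilities of order $1/N$, so that all the inclusion probabilities are $n/N+O(1/N)$. He left open the extension to the generalized Midzuno method of \citet{dt}, which accepts any inclusion probabilities.

Since then, \citet{cg} have obtained an exponential inequality for the generalized method. \citet{sin} have proved a central limit theorem for strongly Rayleigh designs, and the consistency of variance estimators when the first and second-order inclusion probabilities are bounded away from zero. The generalized method is strongly Rayleigh (Lemma \ref{lem:sr}), so asymptotic normality by itself is within reach of their work. The accuracy of a confidence interval, however, depends on the statistic normalized by an \emph{estimated} variance. Optimal bounds for such statistics are due to \citet{bbg} for independent variables and to \citet{blo} for simple random sampling. The rates of \citet{ber} for unequal probabilities concern high entropy designs and a non-random normalization.

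We solve the problem left open by \citet{cha} in a quantitative form. We bound the error of the normal approximation for the studentized Horvitz--Thompson estimator, for any population and any inclusion probabilities. The bound gives the optimal rate under a third moment, and allows the sampling rate to vanish. It also strengthens the two theorems of \citet{cha} for the original scheme. Finally, we give an explicit equivalent of the variance. It shows that the generalized method is in general equivalent neither to simple random sampling nor to rejective sampling, which is why we couple the design with itself.

Section \ref{sec:not} defines the design and the estimators, and Section \ref{sec:cou} presents the coupling. The main results are stated in Section \ref{sec:int}, and their sharpness is examined in Section \ref{sec:ex}. Section \ref{sec:conc} contains final remarks. Complete proofs follow in the Supplementary Material.

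\section{Notation and assumptions}\label{sec:not}

\noindent A sample $S$ of fixed size $n$ is drawn from a population $U$ of size $N$. We write $I_k=\one(k\in S)$, $\pi_k=E(I_k)\in(0,1)$ and $q_k=1-\pi_k$. For $k\ne l$, let $\pi_{kl}=E(I_kI_l)$ and $\Delta_{kl}=\pi_k\pi_l-\pi_{kl}$. For a variable $y$ with total $Y$, let $a_k=y_k/\pi_k$. The Horvitz--Thompson (HT) estimator is $\hat Y=\sum_{k\in S}a_k$. Since the size is fixed,
\begin{equation}\label{eq:syg}
V:=V(\hat Y)=\sum_{k<l}\Delta_{kl}(a_k-a_l)^2
\quad\text{and}\quad
\sum_{l:\,l\ne k}\Delta_{kl}=\pi_kq_k .
\end{equation}
We suppose that $V>0$. For a positive variable $x$ with total $X$, the ratio $R=Y/X$ is estimated by $\hat R=\hat Y/\hat X$, and we let $z_k=y_k-Rx_k$ and $\hat z_k=y_k-\hat Rx_k$.

The standard normal distribution function and density are $\Phi$ and $\phi$, and
\[
d(T)=\sup_s|P(T\le s)-\Phi(s)|.
\]
A statistic with a null denominator is set to $0$. The letter $C$ denotes an absolute constant, which may change from line to line.

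\subsection{Generalized Midzuno sampling}

\noindent Let $t_0=\min_kq_k$, and define $t_0<t_1<\dots<t_n=1$ by $\sum_{k\in U}(1-q_k/t_j)_+=j$. Put
\[
q_{kj}=\min(1,q_k/t_j),\qquad h_j=t_j-t_{j-1},\qquad
w_{kj}=\{t_j-\max(t_{j-1},q_k)\}_+ .
\]
The generalized Midzuno method (GM) draws $\bK=(K_1,\dots,K_n)$ one unit at a time. With $S_j=\{K_1,\dots,K_j\}$ and $\F_j=\sigma(K_1,\dots,K_j)$,
\begin{equation}\label{eq:gm}
P(K_j=k\mid\F_{j-1})=1-\frac{q_{kj}}{q_{k,j-1}}=\frac{w_{kj}}{t_j}
\quad\text{for }k\notin S_{j-1},
\end{equation}
and $S=S_n$. This is Algorithm 4 in \citet{cg}. The set $U\setminus S$ is the sample produced by the elimination procedure of \citet{til}, from which GM inherits the formula
\[
\Delta_{kl}=q_kq_l-\prod_{j=1}^n\Bigl(1-\frac{w_{kj}+w_{lj}}{t_j}\Bigr)_+\ \ge0 .
\]
The Midzuno scheme (MI) with first-draw probabilities $p_k>0$ is the case $q_k=(1-p_k)(N-n)/(N-1)$, for which $t_j=(N-n)/(N-j)$ when $j\ge1$. Simple random sampling (SI) is the case $p_k=1/N$.

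We call step $j$ \emph{long} if $h_j>1-t_j$, and we denote by $\nu\ge1$ the number of long steps. Under MI we have $h_2\le\dots\le h_n$, so that $\nu\le2$.

\subsection{Variance estimators}

\noindent The Sen--Yates--Grundy estimator is
\[
\hat V=\sum_{k<l}I_kI_l\,\frac{\Delta_{kl}}{\pi_{kl}}\,(a_k-a_l)^2 .
\]
For the ratio, $\hat V_{lin}$ denotes $\hat X^{-2}$ times the estimator $\hat V$ computed for the variable $\hat z$.

Some $\pi_{kl}$ may be very small or null under GM. For $A\ge1$, we therefore also consider
\[
\hat V_A=\sum_{k<l}I_kI_l\,\gamma_{kl}\,(a_k-a_l)^2
\quad\text{with}\quad
\gamma_{kl}=\min(\Delta_{kl}/\pi_{kl},A).
\]
We have $E(\hat V_A)=(1-B_A)V$, where
\[
B_A=V^{-1}\sum_{k<l}(\Delta_{kl}-A\pi_{kl})_+(a_k-a_l)^2 .
\]
If $\Delta_{kl}\le A\pi_{kl}$ for all pairs, then $\hat V_A=\hat V$ and $B_A=0$.

\subsection{Assumptions}

\noindent Our main theorem needs no further assumption. It involves the Lindeberg--Lyapunov ratio
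\[
\beta=\min_{c\in\mathbb R}\sum_{k\in U}\pi_kq_k\,\zeta\Bigl(\frac{a_k-c}{\sqrt V}\Bigr)
\quad\text{with}\quad \zeta(u)=\min(u^2,|u|^3).
\]
To state rates, we consider a sequence of populations with $n\to\infty$. Let $y_k^*=ny_k/(N\pi_k)$ and $z_k^*=nz_k/(N\pi_k)$, with population variances $S^2_{y^*}$ and $S^2_{z^*}$. The constants below are positive and fixed.
\begin{itemize}
\item[H1:] $c_1n/N\le\pi_k\le\min(C_1n/N,\,1-c_1)$ for all $k\in U$.
\item[H2:] $N^{-1}\sum_{k\in U}|y_k|^{2+\alpha}\le M$, where $0<\alpha\le1$.
\item[H3a:] $S^2_{y^*}\ge m_1$.
\item[H3b:] $S^2_{z^*}\ge m_2$, and $c_2\le x_k\le C_2$ for all $k\in U$.
\end{itemize}
The assumptions of Theorems 1 and 2 in \citet{cha} imply (H1), (H2) with $\alpha=1$, and respectively (H3a) and (H3b).

\section{Coupling procedure}\label{sec:cou}

\noindent Algorithm \ref{algo} produces two GM samples which differ by at most one exchange. They form an exchangeable pair in the sense of \citet{ste}.

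\begin{algorithm}[ht]
\begin{enumerate}
\item Draw $\bK$ by GM, and independently draw $J$ uniformly in $\{1,\dots,n\}$. Let $K=K_J$.
\item Draw $L=l$ with probability $w_{lJ}$, for $l\notin S$. With the remaining probability, draw no unit and take $\bK'=\bK$.
\item If $L$ was drawn, obtain $\bK'$ from $\bK$ by replacing $K$ with $L$. Let $S'$ be the set of units in $\bK'$.
\end{enumerate}
\caption{Coupling procedure between two GM samples}\label{algo}
\end{algorithm}

For a function $G$ of $(\bK,J,L)$, we write
\[
\av{G}=nE\{G\,\one(L\text{ is drawn})\}=E\sum_{j=1}^n\sum_{l\notin S}w_{lj}\,G(\bK,j,l).
\]
For a function $g$ of the unordered sample, $g$ stands for $g(S)$, $g'$ for $g(S')$, and $\delta g=g-g'$.

\begin{prop}\label{prop:pair}
The measure $\av{\cdot}$ is invariant under $(\bK,J,L)\mapsto(\bK',J,K)$. For any function $g$ of the sample,
\begin{gather}
\Cov(\hat Y,g)=\tfrac12\av{(a_K-a_L)\,\delta g},\qquad V(g)\le\tfrac12\av{(\delta g)^2},\label{eq:cov}\\
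\av{\one(K=k)\,g}=q_kE(I_kg),\qquad \av{\one(L=k)\,g}=\pi_kE\{(1-I_k)g\}.\label{eq:marg}
\end{gather}
Moreover,
\begin{equation}\label{eq:delta}
\Delta_{kl}=\sum_{j=1}^nw_{kj}w_{lj}\,P(k,l\notin S_{j-1}).
\end{equation}
\end{prop}

\begin{prop}\label{prop:design}
Let $\pi_*=\min_k\pi_k-(N-n+1)^{-1}$. Then
\begin{gather}
\pi_{kl}\ge\pi_*\pi_l,\qquad V\ge\pi_*\min_c\sum_{k\in U}q_k(a_k-c)^2,\label{eq:lower}\\
B_A\le C(\beta+\nu^{1/3}\beta^{2/3}),\qquad \nu\le1+\log_2N.\label{eq:bias}
\end{gather}
\end{prop}

\noindent The next proposition is the main step. It applies to any random normalization.

\begin{prop}\label{prop:stein}
Let $W=\sum_kb_k(I_k-\pi_k)$ with $|b_k|\le1$, and let $Q$ be a function of the sample with values in $[1/2,2]$. Then $d(W/\sqrt Q)\le C\varepsilon$, where
\[
\varepsilon=\sum_{k\in U}\pi_kq_k|b_k|^3+|E(W^2)-1|+|E(Q)-1|+\av{(1+W^2)|\delta Q|^{3/2}}.
\]
\end{prop}

\section{Interval estimation}\label{sec:int}

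\begin{theo}\label{th:main}
There is an absolute constant $C$ such that, under GM with any inclusion probabilities, for any variable $y$ with $V>0$ and any $A\ge1$,
\begin{equation}\label{eq:main}
d\Bigl(\frac{\hat Y-Y}{\hat V_A^{1/2}}\Bigr)\le C(\sqrt A\,\beta+B_A)
\quad\text{and}\quad
d\Bigl(\frac{\hat Y-Y}{V^{1/2}}\Bigr)\le C\beta .
\end{equation}
In addition,
\begin{align}
E\min\bigl\{|\hat V_A/V-1|,\ |\hat V_A/V-1|^2\bigr\}&\le C(\sqrt A\,\beta+B_A),\label{eq:cons}\\
V(\hat V_A)&\le32A\min_c\sum_{k\in U}\pi_kq_k(a_k-c)^4.\label{eq:four}
\end{align}
\end{theo}

\noindent Under SI with $n\ge2$ we have $\hat V_1=\hat V$, and \eqref{eq:main} is a bound of the type proved by \citet{blo}. In general, Theorem \ref{th:main} and \eqref{eq:bias} give the following result, in which the $\pi_k$ may have different orders of magnitude and some $\pi_{kl}$ may vanish.

\begin{coro}\label{cor}
If $\nu\beta^2\to0$, then $\hat V_1/V\to1$ in probability and $(\hat Y-Y)/\hat V_1^{1/2}$ is asymptotically standard normal. This condition holds under GM as soon as $\beta^2\log N\to0$. It holds under MI as soon as $\beta\to0$, whatever the $p_k$ and the sampling rate.
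\end{coro}

\noindent Under (H1), the weights need not be capped.

\begin{theo}\label{th:rate}
Suppose that $S$ is selected by GM and that (H1) and (H2) hold.
\begin{itemize}
\item[(i)] Under (H3a), $\hat V/V\to1$ in probability and
\[
d\{(\hat Y-Y)/\hat V^{1/2}\}=O(n^{-\alpha/2}).
\]
If also $N^{-1}\sum_ky_k^4=O(1)$, then $E[\{N^{-2}n(\hat V-V)\}^2]=O(n^{-1})$.
\item[(ii)] Under (H3b), $d\{(\hat R-R)/\hat V_{lin}^{1/2}\}=O(n^{-\alpha/2})$.
\item[(iii)] Suppose that the design is MI, with $\max_kp_k=O(N^{-1})$ and $n/N\to f\in(0,1)$. Then the bounds on $d$ in (i) and (ii) remain true when $\hat V$ is replaced with the SI variance estimator $N(N-n)s_y^2/n$, where $s_y^2$ is the sample variance.
\end{itemize}
\end{theo}

\noindent With a third moment, the usual one-sided and two-sided confidence intervals thus have a coverage error $O(n^{-1/2})$, uniformly in the level. Part (iii) concerns the intervals studied by \citet{cha}, whose validity was obtained there under a fourth moment and without a rate.

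We now describe the variance. For $t_0<t\le1$, let $\tau(t)=\sum_{k:\,q_k<t}q_k$ and $\bar a(t)=\tau(t)^{-1}\sum_{k:\,q_k<t}q_ka_k$. Put
\[
V_0=\int_{t_0}^1\sum_{k:\,q_k<t}q_k\{a_k-\bar a(t)\}^2\,dt,
\qquad
V_H=\min_c\sum_{k\in U}\pi_kq_k(a_k-c)^2 .
\]
The quantity $V_H$ is the asymptotic variance under rejective sampling \citep{haj}.

\begin{theo}\label{th:var}
Under GM and (H1), (H2), (H3a), we have $V=V_0\{1+O(n^{-\alpha/(2+\alpha)})\}$. Moreover,
\begin{equation}\label{eq:gap}
V_H-V_0=\min_c\int_{t_0}^1\tau(t)\{\bar a(t)-c\}^2\,dt\ \ge0 .
\end{equation}
\end{theo}

\section{Examples}\label{sec:ex}

\noindent\emph{The rate $n^{-1/2}$ is optimal.} Take SI with $N=2n$, and let $y$ be the indicator of one half of the population. The studentized estimator is a function of a hypergeometric variable with variance $O(n)$. It therefore has an atom whose mass is at least of order $n^{-1/2}$.

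\medskip
\noindent\emph{The gain over rejective sampling can be of first order.} Take $\pi_k=3/4$ on one half of $U$, $\pi_k=1/4$ on the other half, and $y_k=1$. The two values of $a_k$ differ by $8/3$, so $V_H=N/3$. The integrand of $V_0$ vanishes for $t\le3/4$ and equals $(3N/32)(8/3)^2$ for $t>3/4$. Hence $V\sim V_0=N/6$, which is half of H\'ajek's approximation. The SI variance estimator is identically zero.

\medskip
\noindent\emph{The condition of Corollary \ref{cor} is sharp.} It cannot be weakened to ``$\beta\to0$ and $\nu\beta^2=O(1)$'', whichever variance estimator is used. Let $n$ be even and $\emptyset=U_0\subset U_1\subset\dots\subset U_n=U$, with $|U_j|=n^{4j}$ for $j\ge1$. Put $t_n=1$, $t_{j-1}=t_j\{1-(|U_j|-j+1)^{-1}\}$, and $q_k=t_{j-1}$ on the layer $U_j\setminus U_{j-1}$. By induction $\sum_{k\in U_j}q_k=t_j(|U_j|-j)$, so these $t_j$ are those of Section \ref{sec:not}. The unit $K_j$ is uniform on $U_j\setminus S_{j-1}$. Thus GM is within total variation distance $O(n^{-3})$ of stratified sampling with one unit per layer.

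Generate $a_k\in\{-1,1\}$ in one of two ways. In the first, each layer is split at random into two equal halves with opposite signs. In the second, this is done for the even layers only, and each odd layer receives a single random sign. Then $V=n+o(1)$ for every population of the first kind, and $V=n/2+o(1)$ for every population of the second kind. In both cases $\beta=O(n^{-1/2})$ and $\nu\le n$. Yet, given that one unit is drawn in each layer, the observed values are independent random signs in both cases. No estimator can therefore be ratio-consistent for $V$ along all such sequences of populations.

\section{Conclusion}\label{sec:conc}

\noindent Normality-based inference is valid for the generalized Midzuno method. Under (H1)--(H3) with a third moment, it has the same order of accuracy as for simple random sampling. While the original scheme behaves like simple random sampling, its generalization is then asymptotically at least as efficient as rejective sampling, and can be strictly more efficient.

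We have not tried to evaluate the constant in Theorem \ref{th:main}. Our proof of Proposition \ref{prop:stein} uses the nested form of the weights $w_{kj}$, and it leaves open whether the studentized bound holds for all fixed-size strongly Rayleigh designs.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminary lemmas}

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(a)] We have $0\le w_{kj}\le h_j$ and $\sum_jw_{kj}=\pi_k$. Also, $w_{kj}>0$ if and only if $q_k<t_j$, and then $w_{ki}=h_i$ for all $i>j$.
\item[(b)] Almost surely, $\sum_{k\notin S_{j-1}}w_{kj}=t_j$.
\item[(c)] For $i\ge j$ and distinct $k,l\notin S_j$, we have $P(k\notin S_i\mid\F_j)=q_{ki}/q_{kj}$, which equals $t_j/t_i$ if $q_k<t_j$. Also,
\[
P(k,l\notin S_i\mid\F_j)=P_{j,i}(k,l):=\prod_{r=j+1}^i\Bigl(1-\frac{w_{kr}+w_{lr}}{t_r}\Bigr)_+\le\frac{q_{ki}\,q_{li}}{q_{kj}\,q_{lj}} .
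\]
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from the definitions. For (b), we have $q_{kj}=q_{k,j-1}(1-w_{kj}/t_j)$ and $\sum_kq_{kj}=N-j$, so $\sum_kq_{k,j-1}w_{kj}=t_j$. A unit which belongs to $S_{j-1}$, or which has $q_{k,j-1}<1$, satisfies $w_{kj}=h_j$. Hence
\[
\sum_k(1-q_{k,j-1})w_{kj}=(j-1)h_j=\sum_{k\in S_{j-1}}w_{kj},
\]
which gives (b). Part (c) follows by multiplying the one-step probabilities.
\end{proof}

A polynomial is stable if it does not vanish when all its variables have positive imaginary parts. A random set $S$ is strongly Rayleigh (SR) if $E\prod_{k\in S}u_k$ is stable. We use the following known facts.
\begin{itemize}
\item Differentiating, or setting a variable to $0$, maps a stable polynomial to a stable or null polynomial. The SR property is preserved by complementation and by conditioning on some of the $I_k$, and it implies nonpositive pairwise covariances \citep{bbl}.
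\item An SR law has the stochastic covering property \citep[Section 2]{pp}. For a fixed size, this implies that the laws of $S$ given $I_k=1$ and given $I_k=0$ can be coupled so that the two sets differ by one exchange.
\end{itemize}

\begin{lem}\label{lem:sr}
GM is strongly Rayleigh. Consequently:
\begin{itemize}
\item[(a)] $E(I_kI_lI_m)\le\pi_{kl}\pi_{km}/\pi_k$ for distinct $k,l,m$.
\item[(b)] If $W=\sum_kb_k(I_k-\pi_k)$ with $|b_k|\le1$ and $E(W^2)\le2$, then the conditional expectation of $W^2$ given the values of at most three indicators is at most $C$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:gm}, for distinct units $k_1,\dots,k_n$,
\begin{equation}\label{eq:prod}
P\{\bK=(k_1,\dots,k_n)\}=\prod_{j=1}^nw_{k_jj}/t_j .
\end{equation}
The generating polynomial of $U\setminus S$ is thus obtained by applying the operators $t_j^{-1}\sum_kw_{kj}\partial/\partial u_k$ to the stable polynomial $\prod_ku_k$. Each operator preserves stability. Indeed, if $p(u)$ is stable, then $p(u+vw_{\cdot j})$ is stable in $(u,v)$, and we differentiate in $v$ at $v=0$. So $U\setminus S$ is SR, and so is $S$.

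Part (a) expresses that $I_l$ and $I_m$ have a nonpositive covariance given $I_k=1$. For (b), stochastic covering shows that each successive conditioning can be realized by a coupling which moves $W$ by at most $2$. The conditional second moment is therefore at most $(\sqrt2+6)^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:pair}}

By \eqref{eq:prod}, the mass which $\av{\cdot}$ gives to $(\bK,J,L)$ is
\[
t_J^{-1}w_{KJ}w_{LJ}\prod_{i\ne J}w_{K_ii}/t_i .
\]
It is symmetric in $K$ and $L$, which proves the invariance.

For a function $F$ of $\bK$, let $F_j(k)=E(F\mid\F_{j-1},K_j=k)$ and
\[
\nabla F=\{F_J(K)-F_J(L)\}/t_J .
\]
By orthogonality of martingale increments,
\begin{equation}\label{eq:mart}
\Cov(F,g)=\frac12\sum_jE\sum_{\substack{k,l\notin S_{j-1}\\k\ne l}}\frac{w_{kj}w_{lj}}{t_j^2}\{F_j(k)-F_j(l)\}\{g_j(k)-g_j(l)\}.
\end{equation}
If $w_{kj}w_{lj}>0$, then $k$ and $l$ have equal weights at all later steps. Transposing $k$ and $l$ therefore maps the law of $\bK$ given $(\F_{j-1},K_j=k)$ to its law given $(\F_{j-1},K_j=l)$. The transposition does not change $S$ if $l\in S$. Hence
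\begin{equation}\label{eq:transp}
g_j(k)-g_j(l)=E\bigl[\one(l\notin S)\{g(S)-g(S\cup\{l\}\setminus\{k\})\}\bigm|\F_{j-1},K_j=k\bigr].
\end{equation}
Inserting this in \eqref{eq:mart}, we obtain for any function $F$ of $\bK$ and any function $g$ of $S$
\begin{equation}\label{eq:gen}
\Cov(F,g)=\tfrac12\av{\nabla F\,\delta g}.
\end{equation}

In \eqref{eq:transp}, the event $\{l\notin S\}$ has conditional probability $t_j$. So $\nabla g$ is the conditional mean of $\delta g$ given $(J,K_1,\dots,K_J,L)$ under the measure $\av{\cdot}$. In particular $\nabla\hat Y=a_K-a_L$ and $\av{\nabla g\,\delta g}\le\av{(\delta g)^2}$, which proves \eqref{eq:cov}.

With $F=I_k$, equation \eqref{eq:gen} and the invariance give
\[
E\{(I_k-\pi_k)g\}=\av{\{\one(K=k)-\one(L=k)\}\,g}.
\]
Applying this to $I_kg$ and to $(1-I_k)g$ yields \eqref{eq:marg}. With $F=I_k$ and $g=I_l$, equation \eqref{eq:gen} gives $\Delta_{kl}=\av{\one(K=k,L=l)}$, which is \eqref{eq:delta} by Lemma \ref{lem:basic}(c). \qed

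\medskip
From now on we write $\rho_k=|I_k-\pi_k|$. By \eqref{eq:marg},
\begin{equation}\label{eq:rho}
\av{\one(k\in\{K,L\})\,g}=E(\rho_kg)=\pi_kq_k\{E(g\mid I_k=1)+E(g\mid I_k=0)\}.
\end{equation}

\section{Proof of Proposition \ref{prop:design}}

Let $k_0$ have the smallest inclusion probability. By Lemma \ref{lem:basic}(b), $w_{k_0j}=\min_kw_{kj}\le(N-n+1)^{-1}$. By \eqref{eq:delta},
\[
\pi_{kl}\ge\sum_jw_{lj}\sum_{i\ne j}w_{ki}\ge\sum_jw_{lj}(\pi_{k_0}-w_{k_0j})\ge\pi_*\pi_l .
\]

For the variance, we may suppose that $\pi_*>0$ and, after a translation, that $\sum_kq_ka_k=0$. Let $j$ be the first step with $w_{k_0j}>0$, and put $t=t_j$ and $N'=N-j$. Then $1-t=\pi_{k_0}-w_{k_0j}\ge\pi_*$, $q_{kj}=q_k/t$ for all $k$, and $tN'=N-n\ge1$. Given $\F_j$, the set $U\setminus S$ is an SI sample from $U\setminus S_j$ with rate $t$. The variable $G=\sum_{k\notin S_j}a_k$ has mean zero, so
\[
V=t^2E(G^2)+\frac{t(1-t)N'}{N'-1}\Bigl\{\frac1t\sum_kq_ka_k^2-\frac{E(G^2)}{N'}\Bigr\}.
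\]
The coefficient of $E(G^2)$ is nonnegative since $tN'\ge1$. Thus $V\ge(1-t)\sum_kq_ka_k^2$, which proves \eqref{eq:lower}.

A long step satisfies $1-t_j<(1-t_{j-1})/2$, and $1-t_{n-1}=h_n\ge1/N$ by Lemma \ref{lem:basic}. Hence $\nu\le1+\log_2N$.

If step $j$ is not long and $w_{kj}>0$, then $\pi_k\ge w_{kj}+1-t_j\ge2w_{kj}$. Together, these steps contribute at most $\pi_k\pi_l/2$ to \eqref{eq:delta}. Therefore
\[
\Delta^+_{kl}:=(\Delta_{kl}-A\pi_{kl})_+\le(2\Delta_{kl}-\pi_k\pi_l)_+\le2\sum_{j\text{ long}}w_{kj}w_{lj}P(k,l\notin S_{j-1}),
\]
and $\sum_{k<l}\Delta^+_{kl}\le\nu$ by Lemma \ref{lem:basic}(b). Put $\zeta_{kl}=\zeta\{(a_k-a_l)/\sqrt V\}$. Since $\zeta(u-v)\le8\{\zeta(u)+\zeta(v)\}$, equation \eqref{eq:syg} gives
\begin{equation}\label{eq:zeta}
\sum_{k<l}\Delta_{kl}\zeta_{kl}\le8\beta .
\end{equation}
The pairs with $(a_k-a_l)^2>V$ thus contribute at most $8\beta$ to $B_A$. By H\"older's inequality with weights $\Delta_{kl}^+\le\Delta_{kl}$, the other pairs contribute at most $\nu^{1/3}(8\beta)^{2/3}$. \qed

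\section{Proof of Proposition \ref{prop:stein}}

We use Stein's method; see \citet{szz} for its application to studentized statistics of independent variables. The device of smoothing the test function and absorbing the unknown distance in the left-hand side comes from \citet{bol}. His induction is replaced here with Lemma \ref{lem:gamma} and Step 3 below.

Let $D=\delta W=b_K-b_L$ and
\[
\Gamma=\frac12\sum_{i=1}^n\sum_{m\notin S}w_{mi}(b_{K_i}-b_m)^2 .
\]
Then $E(\Gamma g)=\frac12\av{D^2g}$ for any function $g$ of the sample, and $E(\Gamma)=E(W^2)$ by \eqref{eq:cov}.

\begin{lem}\label{lem:gamma}
There are nonnegative functions $\kappa_m$ of $(\bK,J,L)$, for $m\in U$, with $\sum_m\kappa_m\le4$, such that for any function $g$ of the sample
\begin{align}
|\Cov(\Gamma,g)|&\le\frac12\av{\sum_m\kappa_m(b_L-b_m)^2\,|\delta g|},\label{eq:gam1}\\
\av{\kappa_m|g|}&\le6E(\rho_m|g|).\label{eq:gam2}
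\end{align}
\end{lem}

\begin{proof}
\emph{Construction.} Write $\psi_{kl}=(b_k-b_l)^2$. By Lemma \ref{lem:basic}(c),
\[
2E(\Gamma\mid\F_j)=t_j\sum_{i\le j}\sum_{m\notin S_j}w_{mi}\psi_{K_im}
+\sum_{i>j}\sum_{\substack{m,m'\notin S_j\\ m\ne m'}}w_{mi}w_{m'i}P_{j,i-1}(m,m')\psi_{mm'} .
\]
We separate the terms $i<J$, $i=J$ and $i>J$, and set
\begin{align*}
\kappa^{(1)}_m&=\sum_{i<J}w_{Li}\one(K_i=m),\qquad\qquad
\kappa^{(2)}_m=w_{mJ}\one(m\notin S_{J-1}),\\
\kappa^{(3)}_m&=\one(m\notin S_J\cup\{L\})\,t_J^{-1}\sum_{i>J}w_{mi}h_iP_{J,i-1}(m,L).
\end{align*}
The term $i=J$ equals $t_J\sum_m\kappa_m^{(2)}(\psi_{Km}+\psi_{Lm})-t_J\sum_m\kappa_m^{(2)}\psi_{Lm}$. It follows that $2\Gamma_J(K)$ is the sum of a function symmetric in $(K,L)$ and of $t_J\Psi$, where
\[
\Psi=\sum_m\bigl(\kappa^{(1)}_m-\kappa^{(2)}_m+2\kappa^{(3)}_m\bigr)\psi_{Lm}.
\]
By \eqref{eq:gen} and the invariance, $\Cov(\Gamma,g)=\frac12\av{\Psi\,\delta g}$. So \eqref{eq:gam1} holds with $\kappa_m=\kappa^{(1)}_m+\kappa^{(2)}_m+2\kappa^{(3)}_m$.

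We have $\sum_m\kappa^{(1)}_m\le\pi_L\le1$ and $\sum_m\kappa^{(2)}_m=t_J\le1$. For $i>J$, Lemma \ref{lem:basic} gives
\[
\sum_{m\notin S_J\cup\{L\}}w_{mi}P_{J,i-1}(m,L)=\frac{t_J}{t_{i-1}}(t_i-h_i)=t_J ,
\]
so that $\sum_m\kappa^{(3)}_m=\sum_{i>J}h_i\le1$. Hence $\sum_m\kappa_m\le4$.

\medskip
\emph{The order of the draws given $S$.} Let $u_j=\sum_{l\notin S}w_{lj}$. It is a function of $S$, and $u_j\le t_j\le1$. The first identity in \eqref{eq:marg} says that
\begin{equation}\label{eq:u}
\sum_ju_jP(K_j=m\mid S)=q_mI_m .
\end{equation}
We claim that, for $m\in S$,
\begin{equation}\label{eq:order}
w_{mj}P(m\notin S_{j-1}\mid S)\le t_jP(K_j=m\mid S)
\quad\text{and}\quad P(m\notin S_j\mid S)\le q_{mj}.
\end{equation}
Suppose that $w_{mj}>0$. Take an ordering $\mathbf k$ of $S$ with positive probability and with $m$ in a position $i\ge j$. Let $\tilde{\mathbf k}$ be obtained by interchanging positions $i$ and $j$. If $i>j$, both units have weight $h_i$ at step $i$. In all cases, \eqref{eq:prod} gives
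\[
w_{mj}P(\bK=\mathbf k)=w_{\tilde k_ij}P(\bK=\tilde{\mathbf k}).
\]
The map $\mathbf k\mapsto(\tilde{\mathbf k},i)$ is injective, $\tilde k_j=m$, and $\sum_{i\ge j}w_{\tilde k_ij}\le t_j$ by Lemma \ref{lem:basic}(b). Summing over $\mathbf k$ proves the first inequality. It implies that $P(m\notin S_j\mid S)\le(1-w_{mj}/t_j)P(m\notin S_{j-1}\mid S)$, and the second follows by induction.

\medskip
\emph{Proof of \eqref{eq:gam2}.} Let $g\ge0$. Since $\sum_{j>i}w_{lj}\le1$, equation \eqref{eq:u} gives
\[
\av{\kappa^{(1)}_mg}\le E\Bigl\{g\sum_iu_i\one(K_i=m)\Bigr\}\le E(\rho_mg).
\]
Next,
\[
\av{\kappa^{(2)}_mg}=E\Bigl\{g\sum_ju_jw_{mj}P(m\notin S_{j-1}\mid S)\Bigr\}.
\]
The inner sum is at most $\pi_m$ if $m\notin S$. It is at most $q_m$ if $m\in S$, by \eqref{eq:order} and \eqref{eq:u}. So this term is also at most $E(\rho_mg)$.

In $\kappa_m^{(3)}$, the term $i$ is nonzero only if $m$ and $L$ can both be outside $S_{i-1}$. In that case $2w_{mi}\le w_{mi}+w_{Li}\le t_i$, so that $q_{m,i-1}\le2q_{mi}$. Lemma \ref{lem:basic}(c) then gives $P_{J,i-1}(m,L)\le2(t_J/t_{i-1})(q_{mi}/q_{mJ})$. Hence
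\[
\av{\kappa^{(3)}_mg}\le2E\Bigl\{g\sum_iw_{mi}\frac{h_i}{t_{i-1}}\sum_{j<i}u_j\frac{q_{mi}}{q_{mj}}P(m\notin S_j\mid S)\Bigr\}.
\]
Moreover,
\[
h_i\sum_{j<i}u_j=h_i\sum_{l\notin S}(t_{i-1}-q_l)_+\le t_{i-1}u_i\le t_{i-1}t_i .
\]
If $m\notin S$, the sum over $i$ is thus at most $\sum_iw_{mi}t_i\le\pi_m$. If $m\in S$, it is at most $\sum_iw_{mi}t_iq_{mi}\le q_m$ by \eqref{eq:order}. So $\langle\kappa^{(3)}_mg\rangle\le2E(\rho_mg)$, and \eqref{eq:gam2} follows.
\end{proof}

We turn to the proposition. Note that $\varepsilon>0$. We may suppose that $\varepsilon\le1$, so that Lemma \ref{lem:sr}(b) applies. Let $d=d(W/\sqrt Q)$. Fix $s\in\mathbb R$ and $\lambda\in(0,1]$, and put $H=W-s\sqrt Q$. Since $Q\ge1/2$,
\begin{equation}\label{eq:conc}
P(|H|\le r)\le2r+2d\quad\text{for }r\ge0 .
\end{equation}

\paragraph{Step 1: the Stein equation.}
The function
\[
f_\theta(w)=\Phi\{\min(w,\theta)\}\,[1-\Phi\{\max(w,\theta)\}]/\phi(w)
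\]
solves $\partial_wf_\theta(w)-wf_\theta(w)=\one(w\le\theta)-\Phi(\theta)$, and satisfies $|f_\theta|\le1$ and $|\partial_wf_\theta|\le1$ \citep[Lemmas 2.2 and 2.3]{cgs}. We also have, for $\theta\ne w$,
\begin{equation}\label{eq:dtheta}
(1+|\theta|)\,|\partial_\theta f_\theta(w)|\le C(1+|w|).
\end{equation}
By symmetry, it is enough to check this for $w<\theta$, where $|\partial_\theta f_\theta(w)|=\phi(\theta)\Phi(w)/\phi(w)$. If $w\le0$, then $\Phi(w)/\phi(w)$ is bounded. If $0<w<\theta$, then $\phi(\theta)/\phi(w)\le e^{-(\theta-w)^2/2}$, and the left-hand side of \eqref{eq:dtheta} is at most $2+w$.

Let $\mathcal I$ be $[0,\lambda]$ or $[-\lambda,0]$. For $v\in[1/2,2]$, define
\begin{gather*}
F(w,v)=\frac1\lambda\int_{\mathcal I}f_{s\sqrt v+u}(w)\,du,\qquad
\bar\Phi(v)=\frac1\lambda\int_{\mathcal I}\Phi(s\sqrt v+u)\,du,\\
\chi(r)=\frac1\lambda\int_{\mathcal I}\one(r\le u)\,du .
\end{gather*}
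For $\theta=s\sqrt v+u$, we have $|\partial_v\theta|=|\theta-u|/(2v)\le1+|\theta|$. Therefore
\begin{equation}\label{eq:F}
|F|\le1,\quad|\partial_wF|\le1,\quad|\partial_vF|\le C(1+|w|),\quad|\partial_v\bar\Phi|\le C .
\end{equation}
The variable $G=\partial_wF(W,Q)$ satisfies
\begin{equation}\label{eq:G}
G=WF(W,Q)+\chi(H)-\bar\Phi(Q).
\end{equation}

\paragraph{Step 2: reduction to a single term.}
For $r\ge0$, let
\[
\omega(r)=\min(1,r/\lambda)\,\one(|H|\le\lambda+r).
\]
This is nondecreasing in $r$, and $|\chi(H+u)-\chi(H)|\le\omega(r)$ for $|u|\le r$. Put
\[
\Omega_k=b_k^2\,\omega(3|b_k|),\qquad\Theta=\av{\Omega_K+\Omega_L}=\sum_kE(\rho_k\Omega_k).
\]
We show in this step that
\begin{equation}\label{eq:step2}
|E\chi(H)-E\bar\Phi(Q)|\le C(\varepsilon+\Theta).
\end{equation}

Let $\xi=(|W|+6)|\delta Q|$. Since $|\delta Q|\le2$, we have $\av{\xi^2}\le C\varepsilon$. Moreover,
\begin{equation}\label{eq:star}
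|\delta H|\le|D|+\xi\quad\text{if the segment from $H$ to $H'$ meets }[-4,4].
\end{equation}
Indeed, in that case $|s|\le\sqrt2(|W|+6)$ because $|D|\le2$, and we always have $|\delta\sqrt Q|\le|\delta Q|/\sqrt2$.

Let $r_m=\max(|b_K|,|b_L|,|b_m|)\le1$ and $\bar\kappa_m=\kappa_m+\one(m=K)$. Then
\[
r_m^3\le|b_K|^3+|b_L|^3+|b_m|^3
\quad\text{and}\quad
r_m^2\,\omega(3r_m)\le\Omega_K+\Omega_L+\Omega_m .
\]
Also $r_m|\delta Q|\le r_m^3+|\delta Q|^{3/2}$. By \eqref{eq:rho} and Lemma \ref{lem:sr}(b), $E\{\rho_m(1+W^2)\}\le C\pi_mq_m$. Using \eqref{eq:rho}, \eqref{eq:gam2} and $\sum_m\bar\kappa_m\le5$, we get
\begin{equation}\label{eq:master}
\av{\sum_m\bar\kappa_m\bigl\{(1+W^2)(r_m^3+r_m|\delta Q|)+\xi^2+r_m^2\,\omega(3r_m)\bigr\}}\le C(\varepsilon+\Theta).
\end{equation}

By \eqref{eq:cov}, $E\{WF(W,Q)\}=\frac12\av{D\,\delta F(W,Q)}$. For $|u|\le|D|$, the Stein equation and \eqref{eq:F} give
\[
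|\partial_wF(W+u,Q)-G|\le(1+|W|)|D|+\omega(|D|).
\]
Hence
\[
|\delta F(W,Q)-DG|\le(1+|W|)D^2+|D|\,\omega(|D|)+C(1+|W|)|\delta Q| .
\]
Since $|D|\le2r_K$ and $\frac12\av{D^2G}=E(\Gamma G)$, the term $m=K$ of \eqref{eq:master} yields
\begin{equation}\label{eq:first}
|E\{WF(W,Q)\}-E(\Gamma G)|\le C(\varepsilon+\Theta).
\end{equation}

Next, \eqref{eq:F} and \eqref{eq:G} give $|\delta G|\le C(1+W^2)(|D|+|\delta Q|)+|\delta\chi(H)|$. For any $m$,
\[
r_m^2\,|\delta\chi(H)|\le\xi^2+r_m^2\,\omega(3r_m).
\]
This is clear if $\xi>r_m$ or if $\delta\chi(H)=0$. Otherwise \eqref{eq:star} applies and gives $|\delta H|\le3r_m$. Since $(b_L-b_m)^2\le4r_m^2$, it follows from \eqref{eq:gam1} and \eqref{eq:master} that $|\Cov(\Gamma,G)|\le C(\varepsilon+\Theta)$. Finally,
\[
E(G)-E(\Gamma G)=\{1-E(W^2)\}E(G)-\Cov(\Gamma,G)
\]
with $|G|\le1$. Together with \eqref{eq:G} and \eqref{eq:first}, this proves \eqref{eq:step2}.

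\paragraph{Step 3: a bound for $\Theta$.}
We use the exchange to pass to a sample in which $I_k$ takes its more likely value. Let
\[
\Omega_k^*=b_k^2\min(1,3|b_k|/\lambda)\,\one(|H|\le\lambda+7|b_k|,\ \rho_k\le1/2).
\]
If $\{k,l\}=\{K,L\}$, then
\begin{equation}\label{eq:self}
\Omega_k\le\tfrac14\Omega_l+\xi^2+\Omega_k^*(S)+\Omega_k^*(S').
\end{equation}
The first term suffices if $|b_l|>2|b_k|$, and the second if $\xi>|b_k|$. In the remaining case, suppose that $\Omega_k\ne0$. Then $|H|\le\lambda+3|b_k|\le4$, and \eqref{eq:star} gives $|H'|\le\lambda+7|b_k|$. Since $\rho_k(S)+\rho_k(S')=1$, one of the last two terms equals $\Omega_k$.

We add the inequalities \eqref{eq:self} for $k=K$ and $k=L$, and use the invariance and \eqref{eq:rho}:
\[
\Theta\le\tfrac14\Theta+2\av{\xi^2}+2\sum_kE(\rho_k\Omega_k^*).
\]
When $\rho_k\le1/2$ we have $\rho_k\le2\pi_kq_k$. By \eqref{eq:conc},
\[
E(\rho_k\Omega^*_k)\le4\pi_kq_kb_k^2\min(1,3|b_k|/\lambda)(\lambda+7|b_k|+d)\le C\pi_kq_k|b_k|^3(1+d/\lambda).
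\]
Thus $\Theta\le C\varepsilon(1+d/\lambda)$.

\paragraph{Step 4: conclusion.}
The first two derivatives of $v\mapsto\Phi(s\sqrt v)$ are bounded on $[1/2,2]$, uniformly in $s$. By \eqref{eq:cov}, $E\{(Q-1)^2\}\le C\varepsilon$. A Taylor expansion at $v=1$ then gives $|E\bar\Phi(Q)-\Phi(s)|\le\lambda+C\varepsilon$.

The probability $P(W/\sqrt Q\le s)=P(H\le0)$ lies between the values of $E\chi(H)$ for the two choices of $\mathcal I$. Taking the supremum over $s$, we obtain for an absolute constant $C_*$
\[
d\le\lambda+C_*\varepsilon+C_*\varepsilon d/\lambda .
\]
If $2C_*\varepsilon\le1$, the choice $\lambda=2C_*\varepsilon$ gives $d\le6C_*\varepsilon$. Otherwise this bound is trivial. \qed

\section{Proof of Theorem \ref{th:main}}

Recall that $\gamma_{kl}\le A$ and $\gamma_{kl}\pi_{kl}\le\Delta_{kl}$. Let $\eta=\sqrt A\,\beta+B_A$.

\paragraph{The variance estimator.}
For a symmetric array $\psi_{kl}\ge0$, put
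\[
v[\psi]=\sum_{k<l}I_kI_l\gamma_{kl}\psi_{kl},\qquad e_k[\psi]=\sum_{m\ne k}I_m\gamma_{km}\psi_{km}.
\]
Then
\begin{equation}\label{eq:dv}
\delta v[\psi]=e_K[\psi](S)-e_L[\psi](S').
\end{equation}
By Proposition \ref{prop:pair}, $V(v[\psi])\le\sum_kE(I_ke_k[\psi]^2)$. By Lemma \ref{lem:sr}(a),
\[
E(I_ke_k[\psi]^2)\le A\sum_{m\ne k}\Delta_{km}\psi_{km}^2+\pi_k^{-1}\Bigl(\sum_{m\ne k}\Delta_{km}\psi_{km}\Bigr)^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:syg} now give
\begin{equation}\label{eq:varv}
V(v[\psi])\le4A\sum_{k<l}\Delta_{kl}\psi_{kl}^2 .
\end{equation}
Taking $\psi_{kl}=(a_k-a_l)^2$, for which $\psi_{kl}^2\le8\{(a_k-c)^4+(a_l-c)^4\}$, proves \eqref{eq:four}. This part does not use $V>0$.

From now on, $\psi_{kl}=(a_k-a_l)^2/V$ and $v=v[\psi]=\hat V_A/V$. Write $\psi=\psi^{(1)}+\psi^{(2)}$ with $\psi^{(1)}=\psi\,\one(\psi\le1/A)$. Then
\begin{equation}\label{eq:split}
(\psi^{(1)}_{kl})^{3/2}\le\zeta_{kl},\qquad(\psi^{(1)}_{kl})^2\le\zeta_{kl}/\sqrt A,\qquad\psi^{(2)}_{kl}\le\sqrt A\,\zeta_{kl}.
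\end{equation}
Let $v_i=v[\psi^{(i)}]$. By \eqref{eq:zeta} and \eqref{eq:varv}, $V(v_1)+E(v_2)\le C\sqrt A\,\beta$. We have
\[
v-1=\{v_1-E(v_1)\}+\{v_2-E(v_2)-B_A\}.
\]
Since $\min(|u_1+u_2|,|u_1+u_2|^2)\le4(u_1^2+|u_2|)$ for all real $u_1,u_2$, inequality \eqref{eq:cons} follows.

Let $Q$ be the point of $[1/2,2]$ closest to $v$. If $Q\ne v$, then $|v-1|>1/2$ and $|Q-v|\le|v-1|$. Thus \eqref{eq:cons} implies
\begin{equation}\label{eq:Q}
P(Q\ne v)+|E(Q)-1|\le C\eta .
\end{equation}

\paragraph{Truncation of the HT-estimator.}
To prove \eqref{eq:main}, we may suppose that $\beta\le1/4$. Let $c$ attain the minimum defining $\beta$. Put $b^0_k=(a_k-c)/\sqrt V$, $b_k=b_k^0\one(|b^0_k|\le1)$, and $W=\sum_kb_k(I_k-\pi_k)$. The set $U^+=\{k:|b^0_k|>1\}$ satisfies $\sum_{k\in U^+}\pi_kq_k(b_k^0)^2\le\beta$.

The squares $(b_k-b_l)^2$ and $(b^0_k-b^0_l)^2$ differ only if $k$ or $l$ is in $U^+$, and both are at most $4\max\{(b_k^0)^2,(b_l^0)^2\}$. So \eqref{eq:syg} gives $|E(W^2)-1|\le4\beta$. Also $\sum_k\pi_kq_k|b_k|^3\le\beta$.

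We have $P(\rho_k>1/2)\le2\pi_kq_k$. Outside an event of probability at most $2\beta$, every $k\in U^+$ therefore has $\rho_k\le2\pi_kq_k$, and then
\begin{equation}\label{eq:trunc}
|V^{-1/2}(\hat Y-Y)-W|\le\sum_{k\in U^+}|b_k^0|\rho_k\le2\beta .
\end{equation}
Proposition \ref{prop:stein} with the constant normalization $1$ gives the second part of \eqref{eq:main}.

\paragraph{The increments of $Q$.}
Let $\tilde e_k=\min(2,e_k[\psi])$. By \eqref{eq:dv}, $|\delta Q|\le\max\{\tilde e_K(S),\tilde e_L(S')\}$. Since $|\delta W|\le2$, the invariance and \eqref{eq:marg} give
\[
\av{(1+W^2)|\delta Q|^{3/2}}\le C\sum_kE\{(1+W^2)I_k\tilde e_k^{\,3/2}\}.
\]
We have $\tilde e_k^{\,3/2}\le C(e_k[\psi^{(1)}]^{3/2}+e_k[\psi^{(2)}])$. By H\"older's inequality and \eqref{eq:split},
\[
e_k[\psi^{(1)}]^{3/2}\le\Bigl(\sum_{l\ne k}I_l\gamma_{kl}\Bigr)^{1/2}\sum_{m\ne k}I_m\gamma_{km}\zeta_{km}.
\]
For each $m$, the square root is at most $\sqrt A+1+\sum_{l\ne k,m}I_l\gamma_{kl}$. Hence
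\[
\tilde e_k^{\,3/2}\le C\sum_{m\ne k}I_m\gamma_{km}\zeta_{km}\Bigl(\sqrt A+\sum_{l\ne k,m}I_l\gamma_{kl}\Bigr).
\]
Both parts of Lemma \ref{lem:sr} then yield
\[
E\{(1+W^2)I_k\tilde e_k^{\,3/2}\}\le C\sum_{m\ne k}\Delta_{km}\zeta_{km}\Bigl(\sqrt A+\sum_{l\ne k}\frac{\Delta_{kl}}{\pi_k}\Bigr).
\]
The last sum equals $q_k\le1$, so $\av{(1+W^2)|\delta Q|^{3/2}}\le C\sqrt A\,\beta$ by \eqref{eq:zeta}. Proposition \ref{prop:stein} gives $d(W/\sqrt Q)\le C\eta$. By \eqref{eq:Q} and \eqref{eq:trunc}, the studentized estimator is within $2\sqrt2\beta$ of $W/\sqrt Q$, outside an event of probability at most $C\eta$. This proves the first part of \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{th:rate}}

\paragraph{Part (i).}
Under (H1), $N-n\ge c_1N$, so $\pi_*\ge c_1n/(2N)$ when $n\ge2/c_1^2$. By \eqref{eq:lower}, $\Delta_{kl}/\pi_{kl}\le\pi_k/\pi_*\le A:=2C_1/c_1$. Hence $\hat V=\hat V_A$ and $B_A=0$. By \eqref{eq:lower} and (H3a),
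\[
V\ge\pi_*c_1(N/n)^2(N-1)m_1,
\]
so that $V^{-1}=O(n/N^2)$. Since $\zeta(u)\le|u|^{2+\alpha}$,
\[
\beta\le V^{-1-\alpha/2}\sum_k\pi_k^{-1-\alpha}|y_k|^{2+\alpha}=O(n^{-\alpha/2}).
\]
The first two claims follow from \eqref{eq:cons} and \eqref{eq:main}. With a fourth moment, \eqref{eq:four} gives $V(\hat V)=O(N^4/n^3)$, which is the third claim.

\paragraph{Part (ii).}
We use the following elementary fact. If $|\Phi(T_1)-\Phi(T_2)|\le\eta_1$ outside an event of probability $\eta_2$, then $d(T_1)\le d(T_2)+\eta_1+\eta_2$.

For a given sample, let $\|y\|$ be the square root of $\hat V$ computed for the variable $y$. This is a seminorm. The variable $z$ has total $0$ and satisfies (H2) with another constant, since $R$ is bounded. By (i), $T_z=\hat Z/\|z\|$ satisfies $d(T_z)=O(n^{-\alpha/2})$. The studentized ratio is $T_R=\hat Z/\|\hat z\|$, and $\hat z=z-(\hat Z/\hat X)x$. Therefore
\[
\bigl|\,\|\hat z\|-\|z\|\,\bigr|\le|\hat Z|\,\|x\|/\hat X .
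\]
We always have $\hat X\ge c_2N/C_1$. By \eqref{eq:syg} and \eqref{eq:four}, $\|x\|^2$ has mean $O(N^2/n)$ and variance $O(N^4/n^3)$. If $\eta$ is a large enough multiple of $n^{-1/2}$, then Chebyshev's inequality, \eqref{eq:cons} and the bound on $d(T_z)$ show that the event
\[
\{\|x\|/\hat X\le\eta,\ \|z\|>0,\ |T_z|<1/\eta\}
\]
has probability $1-O(n^{-\alpha/2})$. On this event $\|\hat z\|>0$. Either $T_R=T_z=0$, or they have the same sign and $|1/T_R-1/T_z|\le\eta$. The function $u\mapsto\Phi(1/u)$ is $1$-Lipschitz on each open half-line. Hence $|\Phi(T_R)-\Phi(T_z)|\le\eta$, and (ii) follows.

\paragraph{Part (iii).}
Under MI, with $t=(N-n)/(N-1)$,
\[
\Delta_{kl}=t^2p_kp_l+(1-p_k-p_l)\frac{t(1-t)}{N-2}.
\]
Uniformly in $k$ and $l$, it follows that
\[
y_k^*=y_k\{1+O(n^{-1})\}\quad\text{and}\quad
\frac{\Delta_{kl}}{\pi_{kl}}=\frac{1-n/N}{n-1}\{1+O(n^{-1})\}.
\]
Let $\|y\|_{SI}^2=N(N-n)s_y^2/n$. Then $\|y\|=\|y^*\|_{SI}\{1+O(n^{-1})\}$. Since $\sum_{k\in S}y_k^2\le\sum_{k\in U}y_k^2=O(n)$, we also have $\|y^*-y\|_{SI}=O(n^{-1}\sqrt V)$.

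By \eqref{eq:cons}, $\hat V\ge V/2$ with probability $1-O(n^{-\alpha/2})$. On this event $\|y\|_{SI}/\|y\|=1+O(n^{-1})$. Since $u\phi(u)$ is bounded, the values of $\Phi$ at the two studentized statistics differ by $O(n^{-1})$. This proves the claim for the total. The proof of (ii) then applies to the seminorm $\|\cdot\|_{SI}$, for which $\|x\|_{SI}=O(N/\sqrt n)$ for every sample. \qed

\section{Proof of Theorem \ref{th:var}}

For any $c$,
\[
\sum_k\pi_kq_k(a_k-c)^2=\int_{t_0}^1\sum_{k:\,q_k<t}q_k(a_k-c)^2dt=V_0+\int_{t_0}^1\tau(t)\{\bar a(t)-c\}^2dt .
\]
This proves \eqref{eq:gap}. Since $V=\sum_k\pi_kq_ka_k^2-\sum_{k\ne l}\Delta_{kl}a_ka_l$, the case $c=0$ gives
\begin{equation}\label{eq:diff}
V_0-V=\sum_{k\ne l}\Delta_{kl}a_ka_l-\int_{t_0}^1\tau(t)\bar a(t)^2dt .
\end{equation}
Let $p=2+\alpha$, $\|a\|_p^p=\sum_k|a_k|^p$ and $\Lambda=(\max_k\pi_k)^{2/p}\|a\|_p^2$. Then $\Lambda=O\{(N/n)^2n^{2/p}\}$, so that $\Lambda/V=O(n^{-\alpha/p})$. It suffices to show that \eqref{eq:diff} is $O(\Lambda)$. Since $P(K_j=k)\le\pi_k$, we have $E(a_{K_j}^2)\le\Lambda$.

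Let $G_j=\sum_{k\notin S_{j-1}}w_{kj}a_k$, whose mean is $t_jE(a_{K_j})$, and let $\sigma_j^2=\sum_kq_{k,j-1}w_{kj}^2a_k^2$. By \eqref{eq:delta},
\[
\sum_{k\ne l}\Delta_{kl}a_ka_l=\sum_j\bigl[t_j^2\{E(a_{K_j})\}^2+V(G_j)-\sigma_j^2\bigr].
\]
The set $U\setminus S_{j-1}$ has a fixed size, and its indicators have nonpositive covariances by Lemma \ref{lem:basic}(c). The analogue of \eqref{eq:syg} for this set gives $V(G_j)\le2\sigma_j^2$. Also $\sigma_j^2\le h_jt_jE(a_{K_j}^2)\le h_j\Lambda$. Hence $\sum_j|V(G_j)-\sigma_j^2|\le\Lambda$.

Next,
\[
P(K_j=k)=q_{k,j-1}-q_{kj}=\int_{t_{j-1}}^{t_j}q_kt^{-2}\one(q_k<t)\,dt .
\]
So $\mu_j(dt)=\tau(t)t^{-2}dt$ is a probability measure on $(t_{j-1},t_j]$, and $\int\bar a\,d\mu_j=E(a_{K_j})$. By Jensen's inequality, $\int\bar a^2d\mu_j\le\Lambda$. With $V_j$ the variance of $\bar a$ under $\mu_j$, we get
\[
\Bigl|t_j^2\{E(a_{K_j})\}^2-\int_{t_{j-1}}^{t_j}\tau(t)\bar a(t)^2dt\Bigr|\le V_j+2h_j\Lambda .
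\]
As $V_1\le\Lambda$, it remains to prove that $\sum_{j\ge2}V_j=O(\Lambda)$.

Label the units so that $q_1\le\dots\le q_N$, and let $\bar a_k$ be the mean of $a_1,\dots,a_k$ with weights $q_1,\dots,q_k$. Let $k_1=\#\{k:q_k<t_1\}$. The first draw is among these $k_1$ units, so $k_1\max_k\pi_k\ge1$. Bounding $V_j$ by the squared oscillation of $\bar a$ on $(t_{j-1},t_j]$, we obtain
\[
\sum_{j\ge2}V_j\le\Bigl(\sum_{k>k_1}|\bar a_k-\bar a_{k-1}|\Bigr)^2 .
\]
Since $c_1\le q_k\le1$,
\[
|\bar a_k-\bar a_{k-1}|\le\frac{|a_k|+|\bar a_{k-1}|}{c_1k}
\quad\text{and}\quad
|\bar a_k|\le(c_1k)^{-1/p}\|a\|_p .
\]
By H\"older's inequality, the sum over $k>k_1$ is $O(k_1^{-1/p}\|a\|_p)$. Its square is $O(\Lambda)$, which completes the proof. \qed

\end{document}
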